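\documentclass[a4paper,12pt]{article}
\usepackage{mathptmx}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]
  {\par\noindent{\em #1.\enspace}\ignorespaces}
  {\hfill$\square$\par\medbreak}

\def\1{{\bf 1}}
\def\T{^{\top}}

\title{Rank-1 Games With Small Payoffs\\
and Exponentially Many Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Von Stengel (2012) constructed nondegenerate symmetric
$n\times n$ games of rank~1 with $2^n-1$ symmetric Nash
equilibria, using exponentially large payoffs.
We show that among all such games with integer payoffs and
$n\ge3$, the least possible largest payoff is exactly
$2\lfloor n/2\rfloor^2$.
If degenerate games are allowed and only regular (hence
isolated) equilibria are counted, then payoffs $\pm1$ are
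almost as good: changing a single payoff of a zero-sum game
with payoffs $\pm1$ can create $2^{n-o(n)}$ regular
equilibria.
The maximal number of regular equilibria of these games has
the same exponential growth rate as that of all rank-1 games.
\end{abstract}

\noindent
The Nash equilibria of a zero-sum game form a convex set.
This fails already at the next level of the hierarchy of
Kannan and Theobald (2010), in which the {\em rank} of a
bimatrix game $(A,B)$ is the rank of $A+B$.
They gave $n\times n$ games of rank~1 with $2n-1$ equilibria
and integer payoffs of size $O(n^2)$.
Von Stengel (2012) raised the number of equilibria to $2^n-1$,
with positive payoffs that differ by factors of more than
$4^{n-1}$.
How far can these payoffs be reduced without losing the
equilibria?
For nondegenerate symmetric games that keep all $2^n-1$
symmetric equilibria, Theorem~\ref{t-quad} gives the exact
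answer, which is quadratic in~$n$.
In games that may be degenerate, payoffs of size $O(\log^2n)$
give $(1-o(1))2^n$ isolated equilibria (Theorem~\ref{t-bounded}),
and payoffs $\pm1$ give the best exponential rate that is
possible at rank~1 (Theorem~\ref{t-cell}).

We write $\1$ for the all-one vector, $J$ for the all-one
matrix, and $I$ for the identity matrix.
A nonzero vector $y\ge0$ also stands for the mixed strategy
$y/\1\T y$.
Adding a constant to a column of $A$ or to a row of $B$ does
not affect best responses.
A game is {\em nondegenerate} if every mixed strategy with
support of size $r$ has at most $r$ pure best responses.

\begin{theorem}
\label{t-quad}
Let $n\ge3$ and $\alpha_i=i-\lceil n/2\rceil$, and let $A$ be
the $n\times n$ matrix with
\begin{equation}
\label{quad}
a_{ij}=
\begin{cases}
4\alpha_i\alpha_j-2\alpha_i^2+1 & \hbox{if } j>i\\
2\alpha_j^2 & \hbox{if } j=i\\
2\alpha_j^2-1 & \hbox{if } j<i.
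\end{cases}
\end{equation}
Then $(A,A\T)$ is a nondegenerate game of rank~$1$ with
$2^n-1$ Nash equilibria, all symmetric, and its payoffs lie
between $-6\lfloor n/2\rfloor^2$ and $2\lfloor n/2\rfloor^2$.
Conversely, every nondegenerate symmetric $n\times n$ game of
rank~$1$ with integer payoffs and $2^n-1$ symmetric equilibria
has a payoff of at least $2\lfloor n/2\rfloor^2$.
\end{theorem}

\begin{proof}
We have $A+A\T=4\alpha\alpha\T$.
The payoff bounds follow from
$|\alpha_i|\le\lfloor n/2\rfloor$ and from
$a_{ij}=2\alpha_j^2-2(i-j)^2+1$ for $j>i$.
Subtracting $2\alpha_j^2-1$ from each column~$j$ turns $A$ into
an upper triangular matrix $T$ with $t_{ii}=1$ and
$t_{ij}=2-2(i-j)^2\le0$ for $j>i$.
If $y$ has support~$S$, then $(Ty)_i>0$ for $i=\max S$, and
$(Ty)_i\le0$ for $i\notin S$.
Thus all best responses to $y$ lie in~$S$.
By symmetry, the game is nondegenerate and the two strategies
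of an equilibrium have the same support.
For each nonempty~$S$, the equations $(Ty)_i=1$ for $i\in S$
read
\[
y_i=1+\sum_{j\in S,\ j>i}|t_{ij}|\,y_j\,.
\]
Their solution is unique and positive, so $S$ supports exactly
one equilibrium, which is symmetric.

Now let $(A,A\T)$ be any game as in the converse.
A nondegenerate game has at most one symmetric equilibrium for
each support, so all supports occur.
In particular every pure strategy is the unique best response
to itself, that is, $a_{jj}-a_{ij}\ge1$ for $i\ne j$.
The symmetric integer matrix $A+A\T$ of rank~1 equals $mvv\T$
for a rational number~$m$ and an integer vector $v$ whose
components have greatest common divisor~1.
All numbers $mv_i^2=2a_{ii}$ are even integers, so $m$ is an
even integer.
For $i\ne j$,
\begin{equation}
\label{gap}
\tfrac m2\,(v_i-v_j)^2=(a_{jj}-a_{ij})+(a_{ii}-a_{ji})\ge2 .
\end{equation}
Hence $m>0$ and the $v_i$ are distinct.
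If $m\ge4$, we take $i$ with $|v_i|\ge\lfloor n/2\rfloor$ and
get $a_{ii}\ge2\lfloor n/2\rfloor^2$.
If $m=2$, the $v_i$ are at least 2 apart, so for some~$i$ we
have $a_{ii}=v_i^2\ge(n-1)^2\ge2\lfloor n/2\rfloor^2$.
\end{proof}

The lower bound uses only the $n$ pure equilibria, which
suggests giving up a few supports.
The resulting games will be degenerate, so we count equilibria
that are well behaved individually (see Harsanyi, 1973).
An equilibrium $(x,y)$ with supports $X$ and $Y$ is
{\em regular} if
\begin{itemize}
\item[(i)] $X$ is the set of all pure best responses to~$y$,
\item[(ii)] every real vector $y'$ that vanishes outside $Y$,
and for which $(Ay')_i$ is the same for all $i\in X$, is a
multiple of~$y$,
\end{itemize}
and the same holds with the players exchanged.
Then $|X|=|Y|$, and each mixed strategy, together with the
other player's payoff, solves a nonsingular square linear
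system.
So a regular equilibrium is isolated, is determined by its
supports, and persists with these supports under small changes
of the payoffs.
If $|X|=|Y|$ and $x\T Ay\ne0$, then (ii) says that the
submatrix $A_{XY}$ is nonsingular.
In a nondegenerate game all equilibria are regular (see von
Stengel, 2002).

\begin{theorem}
\label{t-bounded}
Let $n\ge q\ge3$ and $\alpha_i=(i\bmod q)-\lfloor q/2\rfloor$,
and let $A$ be the $n\times n$ matrix with
\begin{equation}
\label{bounded}
a_{ij}=
\begin{cases}
8\alpha_i\alpha_j-4\alpha_i^2+1 & \hbox{if } j>i\\
4\alpha_j^2 & \hbox{if } j=i\\
4\alpha_j^2-1 & \hbox{if } j<i.
\end{cases}
\end{equation}
Then $(A,A\T)$ has rank~$1$ and integer payoffs of absolute
value at most $3q^2$.
All its Nash equilibria are regular and symmetric.
Their supports are exactly the nonempty sets
$\{s_1<\dots<s_r\}$ with $s_1\le q$ and $s_{l+1}-s_l<q$ for
$1\le l<r$, and their number is at least $(2-2^{2-q})^n$.
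\end{theorem}

\begin{proof}
Here $A+A\T=8\alpha\alpha\T$, and $|\alpha_i|\le q/2$ gives the
payoff bound.
Subtracting $4\alpha_j^2-1$ from each column $j$ gives an upper
triangular matrix $T$ with $t_{ii}=1$ and
$t_{ij}=2-4(\alpha_i-\alpha_j)^2$ for $j>i$.
As before, the best-response payoff in $T$ against any $y$ is
positive, and we scale $y$ so that it is~1.
Let
\[
\varphi_i(z)=1+\sum_{j>i}\bigl(4(z-\alpha_j)^2-2\bigr)\,y_j\,,
\qquad d_i=\varphi_i(\alpha_i),
\]
so that $(Ty)_i=1+y_i-d_i$.
Then $(y,y)$ is an equilibrium if and only if $d_i\ge0$ and
$y_i\in\{0,d_i\}$ for all~$i$.

We find all such $y$ by choosing $y_n,y_{n-1},\ldots,y_1$ in
turn.
If $y_j=0$ for all $j>i$, then $\varphi_i$ is the constant~1.
Otherwise let $k$ be the least $j>i$ with $y_j>0$.
We claim that then
\begin{equation}
\label{sign}
\varphi_i(z)>-\varphi_i(\alpha_k)>0
\qquad\hbox{for all integers }z\ne\alpha_k\,.
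\end{equation}
Assume this for~$i$.
If $k$ exists and $\alpha_i=\alpha_k$, then $d_i<0$ and the
choices made so far cannot be completed.
In all other cases $d_i>0$, and
$\varphi_i(z)+d_i>0$ for all integers~$z$.
The choice $y_i=0$ gives $\varphi_{i-1}=\varphi_i$.
The choice $y_i=d_i$ gives $\varphi_{i-1}(\alpha_i)=-d_i$, and
$\varphi_{i-1}(z)\ge\varphi_i(z)+2d_i>d_i$ for all integers
$z\ne\alpha_i$.
Either way the claim holds for $i-1$.

Consequently, a nonempty set $S$ supports a symmetric
equilibrium if and only if no $i<\max S$ is congruent
modulo~$q$ to the next larger element of~$S$.
These are the sets in the theorem.
The equilibrium is regular because $T_{SS}$ is nonsingular and
$(Ty)_i=1-d_i<1$ for $i\notin S$.

Let $(x,y)$ be any equilibrium, given by probability vectors.
Adding $x\T Ay\ge y\T Ay$ and $y\T Ax\ge x\T Ax$ gives
$0\ge(x-y)\T A(x-y)=4(\alpha\T(x-y))^2$.
So both inequalities are tight, and $(x,x)$ and $(y,y)$ are
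equilibria.
Since $x$ and $y$ are best responses to each other, (i) shows
that they have the same support, and therefore $x=y$.

Finally, $S$ is an equilibrium support whenever it meets each
of the at most $n$ intervals of $q-1$ consecutive strategies.
A uniformly random set meets a given interval with probability
$1-2^{1-q}$.
Increasing events are positively correlated (Harris, 1960), so
it meets all of them with probability at least
$(1-2^{1-q})^n$.
\end{proof}

For fixed $q$, Theorem~\ref{t-bounded} gives
$(2-\varepsilon)^n$ equilibria with payoffs of size
$O(\log^2(1/\varepsilon))$, independently of~$n$.
For $q=\lceil2\log_2n\rceil$ it gives at least $(1-2/n)\,2^n$
equilibria with payoffs of size $O(\log^2n)$.

We now go down to two payoff values.
A {\em $k$-cell game} is a bimatrix game with payoffs $1$ (win)
and $-1$ (lose) in which every cell has exactly one winner,
except for at most $k$ cells where both players win.
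Its rank is at most~$k$.
A 1-cell game differs from a zero-sum game in at most one
payoff of one player.
Let $R_k(n)$ be the maximal number of regular equilibria of an
$n\times n$ game of rank at most $k$ with real payoffs, and let
$W_k(n)$ be the same maximum for $k$-cell games.

\begin{theorem}
\label{t-cell}
We have $W_1(n)\ge2^{\,n-O(\sqrt n\,\log^8n)}$.
Moreover, for every fixed $k\ge1$,
\begin{equation}
\label{rate}
\lim_{n\to\infty}W_k(n)^{1/n}
=\lim_{n\to\infty}R_k(n)^{1/n}
=\sup_{b\ge1}R_k(b)^{1/b}.
\end{equation}
\end{theorem}

The difficulty is that only $o(n)$ strategies may be spent on
simulating the payoffs.
We achieve this for matrices with a repetitive structure.
Call a square matrix {\em $b$-periodic} if it consists of
$b\times b$ blocks, with one common block above the diagonal,
one on the diagonal, and one below it.
Call a game $(A,B)$ {\em $(b,k)$-periodic} if $A$ is a
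$b$-periodic integer matrix and $A+B$ is a sum of $k$ products
$\alpha\beta\T$ of integer vectors, its {\em factors}, whose
components repeat with period~$b$.
The game (\ref{bounded}) is $(q,1)$-periodic if $q$
divides~$n$.
Lemma~\ref{l-power} makes periodic games out of any game,
Lemma~\ref{l-border} moves each product $\alpha\beta\T$ into a
single cell, and Lemmas \ref{l-rect} and~\ref{l-winlose} reduce
the payoffs to two values.

\begin{lemma}
\label{l-power}
Suppose a $b\times b$ game of rank at most $k$ has $m$ regular
equilibria.
Then for every even $t$ there is a $(2b,k)$-periodic
$tb\times tb$ game with at least $m^t$ regular equilibria,
whose payoffs and factor components are bounded independently
of~$t$.
\end{lemma}

\begin{proof}
Let the game be $(A_0,B_0)$ with $A_0+B_0=\alpha\beta\T+H$,
where $H$ is a sum of $k-1$ further products.
Regular equilibria persist under small changes, so we may take
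$A_0$ and the $2k$ vectors to be rational, and after scaling to
be integral.
Add an integer $c$ to all payoffs to make them positive, so
that now $A_0+B_0=\alpha\beta\T+H+2cJ$.

Let $\theta$ be a large even integer, and let $\theta_r=\theta$
for even $r$ and $\theta_r=0$ for odd~$r$.
Define $G$ by its blocks
\begin{equation}
\label{G}
G^{rs}=A_0+B_0+(\theta_s-\theta_r)(\alpha\1\T-\1\beta\T)
-\tfrac12(\theta_s-\theta_r)^2J
\end{equation}
for $1\le r,s\le t$.
Let $T$ have the blocks $G^{rs}$ for $r<s$, $A_0$ for $r=s$,
and $0$ for $r>s$, and consider the game $(T,G-T)$.
Expanding (\ref{G}) shows that
\[
G^{rs}_{ij}=(\alpha_i+\theta_r)(\beta_j+\theta_s)+H_{ij}
-(\theta_r\alpha_i+\tfrac12\theta_r^2-c)
-(\theta_s\beta_j+\tfrac12\theta_s^2-c).
\]
We cancel the last two terms by adding constants to the rows of
$G-T$ and to the columns of~$T$.
This gives a $(2b,k)$-periodic game with the same regular
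equilibria.
It remains to find $m^t$ regular equilibria of $(T,G-T)$ for
some $\theta$ that does not depend on~$t$.

If $X,Y$ are the supports of a regular equilibrium of
$(A_0,B_0)$, then $(A_0)_{XY}$ is nonsingular because $A_0$ is
positive.
By continuity there are $\varepsilon,\gamma>0$, common to all
these equilibria, such that for every $d$ with
$\|d-\1\|_\infty\le\varepsilon$ some $z\ge0$ with support $Y$
fulfills
\begin{equation}
\label{stable}
A_0z\le d\quad\hbox{with equality exactly in the rows in }X,
\end{equation}
and has weight $\1\T z\ge\gamma$.
For a positive multiple of $d$, we scale $z$ accordingly.

Choose one of the $m$ equilibria for each block~$r$.
We construct $y=(y^1,\ldots,y^t)$ backwards, where $y^r$ solves
(\ref{stable}) for the chosen supports and for
\[
d=d^r=\1-\sum_{s>r}G^{rs}y^s .
\]
This is possible for $r=t$.
For $r<t$, let $o_r$ and $e_r$ be the total weights of the
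$y^s$ with $s>r$ and $s-r$ odd and even, respectively.
Assume that $o_r\ge\max(\gamma,e_r)$, which holds for $r=t-1$.
By (\ref{G}), with a constant $C$ that depends only on
$A_0,B_0,\alpha,\beta$,
\[
\|d^r-\tfrac12\theta^2o_r\1\|_\infty
\le1+C(\theta o_r+o_r+e_r)
\le(1/\gamma+C\theta+2C)\,o_r\,.
\]
Fix $\theta$ so large that
$1/\gamma+C\theta+2C\le\frac12\varepsilon\theta^2$ and
$\frac12\gamma\theta^2\ge1$.
Then $y^r$ exists and has weight at least~$o_r$.
Hence $o_{r-1}\ge o_r=e_{r-1}$, which continues the induction.

We obtain $Ty\le\1$, with equality exactly in the chosen rows.
The matrix $(G-T)\T$ has the same form as $T$, with $B_0\T$ on
the diagonal, and yields $x$ in the same way.
The submatrices for the chosen supports are block triangular
with nonsingular diagonal blocks, so $(x,y)$ is a regular
equilibrium.
Different choices give different pairs of supports.
\end{proof}

\begin{lemma}
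\label{l-border}
Let all entries of the matrices $A,B$ and the vectors
$\alpha,\beta$ have absolute value at most $M$, let $K=3M+1$,
and let
\[
A'=\begin{pmatrix}
A+2\alpha\beta\T-KJ&2\alpha&-\alpha\\
\beta\T&1&-1\\
-\beta\T&-1&0
\end{pmatrix},
\]
\[
B'=\begin{pmatrix}
B-3\alpha\beta\T+KJ&-2\alpha&\alpha\\
-\beta\T&0&1\\
\beta\T&1&0
\end{pmatrix}.
\]
Then $A'+B'$ is block diagonal with blocks
$A+B-\alpha\beta\T$, $1$, and $0$, and $(A',B')$ has at least
as many regular equilibria as $(A,B)$.
\end{lemma}

\begin{proof}
The first claim is immediate.
Against a real vector $(y,\xi,\eta)$, the two new rows have the
same payoff if and only if $\eta=2\xi+2\beta\T y$.
That payoff is then $-\beta\T y-\xi$, and the old rows have the
payoffs $Ay-K(\1\T y)\1$.
Against $(x,\xi',\eta')$, the two new columns have the same
payoff if and only if $\eta'=\xi'+3\alpha\T x$.
That payoff is then $\alpha\T x+\xi'$, and the old columns have
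the payoffs $B\T x+K(\1\T x)\1$.

Let $(x,y)$ be a regular equilibrium of $(A,B)$, given by
probability vectors, with payoffs $u$ and~$v$.
The new strategies tie with the best old ones exactly if
\[
\xi=K-u-\beta\T y,\quad \eta=2(K-u),\quad
\xi'=K+v-\alpha\T x,\quad \eta'=K+v+2\alpha\T x .
\]
These four numbers are positive, so we obtain an equilibrium
that fulfills~(i).
It also fulfills (ii): by the payoffs just computed, the old
part of a vector as in (ii) is a multiple of $y$ (or of $x$),
and it determines the two new components linearly.
\end{proof}

A {\em rectangle} $F\times G$ is the 0/1 matrix whose ones are
the cells with row in the set $F$ and column in the set~$G$.
These sets may be empty.

\begin{lemma}
\label{l-rect}
Let $M\ge1$ be an integer.
Let $Z$ be an integer matrix with entries of absolute value at
most $M$ that consists of a $b$-periodic $tb\times tb$ matrix,
$t\ge2$, and a border of $2k$ further rows and columns.
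Then
\begin{equation}
\label{ZNL}
Z=MJ+N-L,
\end{equation}
where $N$ is a 0/1 matrix that is $1$ on the border, and $L$ is
a sum of $O(b^2M^2\sqrt t\,\log^2t+kM)$ rectangles.
\end{lemma}

\begin{proof}
The entries of $MJ-Z$ lie between $0$ and $2M$, and $L$ has to
exceed them by~$N$.
On the border, $2M+1$ rectangles suffice for each row and each
column.
The rest of $MJ-Z$ splits into $b^2$ submatrices of size
$t\times t$, one for each position within a block, which we
treat separately.
Such a submatrix $D$ is constant above, on, and below its
diagonal.
Extend it with the same three values to size $\tau=2^\ell$,
where $2t\le\tau<4t$.

Call a sum of rectangles {\em blocky} if their row sets are
pairwise disjoint and so are their column sets.
The identity matrix is blocky.
The 0/1 matrix with ones exactly above the diagonal is a sum of
$\ell$ blocky matrices: number the rows and columns from $0$ to
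$\tau-1$, and group the cells $(i,j)$ with $i<j$ by the most
significant binary digit in which $i$ and $j$ differ.
So $D$ is a sum of $h=2M(2\ell+1)$ blocky matrices, some of
which may be zero.

Give each of their rectangles, independently and uniformly at
random, one of $g=\lceil h\sqrt\tau\rceil$ colors.
Within each blocky matrix, replace all rectangles of the same
color by the smallest rectangle that contains them.
The matrix stays blocky and keeps its ones.
A zero turns into a one only if its row and its column belong
to two different rectangles of the same color, which has
probability at most $1/g$.
The sum of the $h$ new matrices is a sum of at most $hg$
rectangles, and equals $D+N$ for an integer matrix $N\ge0$.
By independence, a given entry of $N$ exceeds 1 with
probability at most $\binom h2/g^2\le1/(2\tau)$.
Hence for some coloring there are at most $\tau/2$ such
entries.

For each of them, delete its row and the column with the same
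number.
At least $t$ indices remain, and we keep $t$ of them.
On these, $D$ is the original $t\times t$ matrix and $N$ is a
0/1 matrix.
Finally, $hg=O(M^2\sqrt t\,\log^2t)$.
\end{proof}

\begin{lemma}
\label{l-winlose}
Let $Z$ be an $n\times n$ matrix with entries of absolute value
at most the integer $M$, of the form $(\ref{ZNL})$ with a 0/1
matrix $N$ and a sum $L$ of $r$ rectangles.
Let $E\le N$ be a 0/1 matrix with $k$ ones, and let $p=r+2M+3$.
Then for every $n'\ge n+9p$ there is an $n'\times n'$ $k$-cell
game with at least as many regular equilibria as $(Z,E-Z)$.
\end{lemma}

\begin{proof}
Add empty rectangles so that there are $3p$ of them.
Replace each rectangle $F\times G$ by the triple $F\times G$,
$\overline F\times\emptyset$, $\emptyset\times\overline G$,
where the bar denotes the complement.
Let the columns of $U$ be the indicator vectors of the $9p$ row
sets, and the rows of $V$ those of the $9p$ column sets.
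Then $UV=L$, and the three columns of $U$, and the three rows
of $V$, that belong to a triple add up to an all-one vector.

Take a $3p\times3p$ circulant 0/1 matrix with zero diagonal and
$p$ ones in each row, and obtain $C$ by replacing each entry
by a $3\times3$ block with that constant value.
Then
\begin{equation}
\label{UVC}
\begin{aligned}
U\1&=3p\1, & C\1&=3p\1, & CV&=pJ,\\
V\T\1&=3p\1,\quad & C\T\1&=3p\1,\quad & UC&=pJ.
\end{aligned}
\end{equation}
Because $C^2\equiv0\pmod 3$, the 0/1 matrix $I+C$ is
nonsingular.
Let
\[
P=\begin{pmatrix}N&U\\V&I+C\end{pmatrix},\qquad
Q=\begin{pmatrix}N-E&U\\V&I+C\end{pmatrix}.
\]
Then $(2P-J,\,J-2Q)$ is a $k$-cell game.
In it, the row player maximizes the payoffs $P$ and the column
player minimizes the costs~$Q$.

Consider a real vector $(y,z)$, and let $\sigma=\1\T y$ and
$w=Vy+z$.
By (\ref{UVC}), the new rows of $P$ have the payoffs
$(I+C)w-p\sigma\1$.
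They are all equal if and only if $w=\mu\1$ for some~$\mu$, and
their value is then $(3p+1)\mu-p\sigma$.
In that case the old rows have the payoffs
\[
Ny+U(\mu\1-Vy)=Zy+(3p\mu-M\sigma)\1 .
\]
So an old row $i$ with $(Zy)_i=u$ ties with all new rows if and
only if
\begin{equation}
\label{z}
z=\bigl(u+(p-M)\sigma\bigr)\1-Vy .
\end{equation}
If $y$ is a probability vector and $|u|\le M+1$, then $z>0$
because $Vy\le\1$ and $p\ge2M+3$.
By the second line of (\ref{UVC}), the same computation applies
to the costs $Q\T$, with $(Z-E)\T$ in place of~$Z$.
Hence every regular equilibrium of $(Z,E-Z)$ extends to an
equilibrium that uses all new strategies and fulfills~(i).
It inherits (ii) because (\ref{z}) determines the new
components linearly from the old ones.

In these equilibria both players win with positive probability,
because $I+C$ has zeros as well as ones.
To reach size $n'$, add rows that lose against all existing
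columns, and then columns that lose against all rows.
None of them is a best response in these equilibria.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-cell}]
Consider a $(b,k)$-periodic $tb\times tb$ game with $t\ge2$.
Apply Lemma~\ref{l-border} once to each of its $k$ pairs of
factors, extending the remaining factors by zeros.
The result is an integer game $(Z,E-Z)$, where $Z$ is a
$b$-periodic matrix with a border of width $2k$, and $E$ is a
0/1 matrix with $k$ ones, all in the border.
Let $M$ bound the absolute values of the entries of~$Z$.
Lemmas \ref{l-rect} and~\ref{l-winlose} give $k$-cell games
with at least as many regular equilibria, of every size from
\begin{equation}
\label{size}
tb+O(b^2M^2\sqrt t\,\log^2t+kM)
\end{equation}
onwards.

For the first claim, let $n$ be large and
$q=\lceil\log_2n\rceil+2$.
Take the game (\ref{bounded}) with $tq\le n$ strategies and the
factors $8\alpha$ and~$\alpha$.
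It has at least $2^{tq}(1-n2^{1-q})\ge2^{tq-1}$ regular
equilibria.
Here $b=q$ and $M=O(q^2)$, so (\ref{size}) is at most $n$ for
some $t$ with $tq\ge n-O(\sqrt n\,\log^8n)$.

For (\ref{rate}), let $\rho$ be the supremum, which is at
most~4 because a regular equilibrium is determined by its
supports.
Fix $b$ and apply Lemma~\ref{l-power} to a game with $R_k(b)$
regular equilibria.
The period $2b$ and the bound $M$ do not depend on~$t$, so we
obtain $k$-cell games with at least $R_k(b)^t$ regular
equilibria, of every size from $tb+o(t)$ onwards.
Hence $\liminf W_k(n)^{1/n}\ge R_k(b)^{1/b}$ for all~$b$.
Together with $W_k(n)\le R_k(n)\le\rho^n$, this
proves~(\ref{rate}).
\end{proof}

The construction of von Stengel (2012) reappears in Adsul,
Garg, Mehta, Sohoni, and von Stengel (2021, Section~8).
To our knowledge it is the best published lower bound for
rank~1; see also the overview by Ickstadt, Theobald, and von
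Stengel (2026).
We took from it the triangular form of the payoff matrix and
the backward computation of one equilibrium per support.
The entries $-(i-j)^2$, and the column shifts that give rank~1,
are those of Kannan and Theobald (2010), who pay these entries
to both players.
The game (\ref{quad}) combines the two ideas by charging the
entire loss from a mismatch to the player with the smaller
strategy number.

In the proof of Theorem~\ref{t-bounded}, the choice $y_i=d_i$
acts as a reflection on the space of quadratic polynomials, and
(\ref{sign}) is the sign argument for reduced words known from
Coxeter groups (Bj\"orner and Brenti, 2005, Chapter~4).
The random coloring in Lemma~\ref{l-rect} adapts the hashing
used for equality tests in communication complexity
(Kushilevitz and Nisan, 1997), and the term ``blocky'' is from
Hambardzumyan, Hatami, and Hatami (2023).
Simulating general payoffs by two values goes back to Abbott,
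Kane, and Valiant (2005); see also Batziou, Fearnley, Ghosh,
and Savani (2026).
Those reductions serve hardness proofs, which can afford a
polynomial increase in size.
For (\ref{rate}), the rank must be kept and the size may grow
only by a factor of $1+o(1)$.

Von Stengel's payoffs were modeled on the parameterized linear
program of Murty (1980), whose data are also exponentially
large.
Theorem~\ref{t-cell} leads back to such a program with data
$0$ and~$\pm1$, by the correspondence of Adsul et al.\ (2021).
Let $(A,B)$ be a 1-cell game in which both players win in cell
$(i,j)$, and consider the problem
\[
\hbox{minimize }u-\lambda y_j\quad\hbox{subject to }
Ay\le\1u,~~\1\T y=1,~~y\ge0 .
\]
For a regular equilibrium $(x,y)$ and $\lambda=2x_i$, the
vector $x$ is an optimal dual solution.
By complementary slackness and regularity, $y$ gives the only
optimal primal solution.
Different regular equilibria have different~$y$, so the optimal
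value can have $2^{n-o(n)}$ linear pieces as a function
of~$\lambda$.

Small instances are easy to check by hand.
For $n=3$, the matrix (\ref{quad}) is
\[
\begin{pmatrix}2&-1&-5\\1&0&1\\1&-1&2\end{pmatrix},
\]
with the completely mixed equilibrium strategy $(7,1,1)/9$.
For $q=3$, the payoffs (\ref{bounded}) lie between $-11$ and~$5$.
The numbers of equilibrium supports with largest element
$1,2,3,\ldots$ are then $1,2,4,6,10,\ldots$, where each term
from the fourth on is the sum of the previous two.
So this game has exactly $2F_{n+2}-3$ equilibria, where
$F_1=F_2=1,\,F_3=2,\ldots$ are the Fibonacci numbers.

We do not determine the limit in (\ref{rate}).
Von Stengel (2012) asked whether a nondegenerate $n\times n$
game of rank~1 can have more than $2^n$ equilibria.
By Theorem~\ref{t-cell}, one such game, however large its
payoffs, yields 1-cell games with $(2+\delta)^n$ regular
equilibria for some $\delta>0$ and all large~$n$.

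Nondegeneracy cannot be required in Theorem~\ref{t-cell}.
In a nondegenerate $k$-cell game each pure strategy admits at
most one winning reply, whereas each of the $n^2$ cells has a
winner, so $n\le2$.
The games in Theorem~\ref{t-bounded} are degenerate as well
when $n>2q$, because rows $1$ and $q+1$ are both best responses
to column $2q+1$.
We leave open whether nondegenerate rank-1 games with integer
payoffs bounded by a constant can have exponentially many Nash
equilibria.

\section*{References}
\frenchspacing
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em
  \itemsep=.6ex\parsep=0pt}

\item
Abbott, T., D. Kane, and P. Valiant (2005),
On the complexity of two-player win-lose games.
Proc. 46th FOCS, 113--122.

\item
Adsul, B., J. Garg, R. Mehta, M. Sohoni, and B. von Stengel
(2021),
Fast algorithms for rank-1 bimatrix games.
Operations Research 69, 613--631.

\item
Batziou, E., J. Fearnley, A. Ghosh, and R. Savani (2026),
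The complexity of sparse win-lose bimatrix games.
arXiv:2602.18380.

\item
Bj\"orner, A., and F. Brenti (2005),
Combinatorics of Coxeter Groups.
Springer, New York.

\item
Hambardzumyan, L., H. Hatami, and P. Hatami (2023),
Dimension-free bounds and structural results in communication
complexity.
Israel J. Mathematics 253, 555--616.

\item
Harris, T. E. (1960),
A lower bound for the critical probability in a certain
percolation process.
Proc. Cambridge Philosophical Society 56, 13--20.

\item
Harsanyi, J. C. (1973),
Oddness of the number of equilibrium points: a new proof.
International J. Game Theory 2, 235--250.

\item
Ickstadt, C., T. Theobald, and B. von Stengel (2026),
Equilibrium numbers in non-square bimatrix games.
arXiv:2609.24878.

\item
Kannan, R., and T. Theobald (2010),
Games of fixed rank: a hierarchy of bimatrix games.
Economic Theory 42, 157--173.

\item
Kushilevitz, E., and N. Nisan (1997),
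Communication Complexity.
Cambridge University Press, Cambridge.

\item
Murty, K. G. (1980),
Computational complexity of parametric linear programming.
Mathematical Programming 19, 213--219.

\item
von~Stengel, B. (2002),
Computing equilibria for two-person games.
In: Handbook of Game Theory, Vol.~3,
eds. R. J. Aumann and S. Hart, North-Holland, Amsterdam,
1723--1759.

\item
von~Stengel, B. (2012),
Rank-1 games with exponentially many Nash equilibria.
arXiv:1211.2405.

\end{list}

\end{document}
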